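\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\BZ}{\widehat{B}_n^{\rm Z}}
\newcommand{\Bnr}{\widehat{B}_{nr}}
\newcommand{\Fnr}{\widehat{F}_{nr}}

\begin{document}

\title{A Short Proof of the Linear Expansion\\ for Estimators from Ranked Set Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the stratified, moment-based and likelihood estimators of a distribution function from a possibly unbalanced ranked set sample of size $n$. D\"umbgen and Zamanzade (2020) showed that each of them has a linear expansion with respect to weighted supremum norms. We derive this theorem from one exact identity, which holds for all three estimators, for every sample and at every point. The identity bounds the remainder by a constant times $n^{-1/2}$ times the sum of the squared empirical processes of the strata, and Doob's inequality finishes the proof. Neither a consistency argument nor a separate expansion near the boundary is needed. The same proof gives the rate $n^{-1/2}$ and admits weight exponents below $1$ instead of $1/2$. The expansion in the tails and the functional central limit theorem follow in a few lines.
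\end{abstract}

\section{Introduction}

In ranked set sampling (McIntyre 1952) and in judgement post-stratification (MacEachern et al.\ 2004), each measured unit comes with its rank within a group of $k$ units, the other members of which are not measured. The data are independent pairs $(X_i,R_i)$, $1 \le i \le n$, with $R_i \in \{1,\ldots,k\}$ and
\[
	\Pr(X_i \le x \,|\, R_i = r) \ = \ B_r(F(x)) .
\]
Here $F$ is an unknown continuous distribution function, and
\[
	B_r(p) := \sum_{i=r}^k \binom{k}{i} p^i (1-p)^{k-i} ,
	\qquad
	\beta_r(p) := B_r'(p) = k \binom{k-1}{r-1} p^{r-1} (1-p)^{k-r} .
\]
Let $N_{nr}$ be the size and $\Fnr$ the empirical distribution function of the stratum $\{i : R_i = r\}$, and let $\pi_{nr} := N_{nr}/n$. Terms belonging to empty strata are read as zero.

Three estimators of $F$ are of interest. If no stratum is empty, the stratified estimator of Stokes and Sager (1988) is
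\[
	\widehat{F}_n^{\rm S} \ := \ \frac{1}{k} \sum_{r=1}^k \Fnr .
\]
The moment-based estimator is due to Chen (2001) and was studied further by Ghosh and Tiwari (2008). Its value $\widehat{F}_n^{\rm M}(x)$ is the solution $p \in [0,1]$ of
\[
	\sum_{r=1}^k N_{nr} B_r(p) \ = \ \sum_{r=1}^k N_{nr} \Fnr(x) .
\]
Likelihood methods go back to Kvam and Samaniego (1994), with asymptotic theory for balanced designs by Huang (1997). In the pointwise version considered here, $\widehat{F}_n^{\rm L}(x)$ is a maximizer of
\[
	L_n(x,p) \ := \ \sum_{r=1}^k N_{nr}
		\bigl[ \Fnr(x) \log B_r(p) + (1 - \Fnr(x)) \log(1 - B_r(p)) \bigr]
\]
over $p \in [0,1]$, where $0 \log 0 := 0$. The maximizer is known to be unique, but we do not use this.

The main theorem of D\"umbgen and Zamanzade (2020, Theorem~2) is a linear expansion of all three estimators in weighted supremum norms. For $\widehat{F}_n^{\rm M}$ and $\widehat{F}_n^{\rm L}$, their proof encloses the estimator between two perturbations of its linear approximation by determining the sign of the estimating function there. This involves a central region and two shrinking tail regions, with separate remainder bounds for the two estimators in the center and in the tails. A second argument of the same kind yields their expansion in the tails. We know of no other proof of these results. For a related design, Akbari Ghamsari et al.\ (2021) use the delta method and concavity, but these arguments concern a fixed point $x$.

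Our proof rests on one observation. After multiplying the likelihood equation by $p(1-p)$, all three estimators solve an equation whose coefficients are smooth and positive on the \emph{closed} unit interval. Written with secant slopes, this equation can be solved for the estimation error, and the resulting denominator is bounded away from zero wherever the estimator may lie. So there is nothing to localize.

The individual tools are not new. Linearizing an estimating equation in mean value form is classical, see Cram\'er (1946). The rescaled weights $\widetilde{w}_r$ below, their smoothness, and the use of $\beta_1$ and $\beta_k$ to bound denominators appear in D\"umbgen and Zamanzade (2020). We prove all we need about them. The only external results used are Doob's $L^2$ inequality and, for Corollary~\ref{cor:CLT}, Donsker's theorem.

Section~\ref{sec:exact} presents the exact identity, and Section~\ref{sec:asymptotics} states the expansions. All proofs are given in the appendix.

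\section{Estimating equations and an exact representation}
\label{sec:exact}

\paragraph{Standing assumptions.}
Throughout we condition on the ranks. We may write $X_i = F^{-1}(\widetilde{X}_i)$ with independent variables $\widetilde{X}_i$ having distribution functions $B_{R_i}$. Then $1_{[X_i \le x]} = 1_{[\widetilde{X}_i \le F(x)]}$, so it is enough to treat the case $F(t) = t$ on $[0,1]$. In this case we write $\Bnr$ and $\BZ$ for $\Fnr$ and $\widehat{F}_n^{\rm Z}$, where ${\rm Z} = {\rm S}, {\rm M}, {\rm L}$. We assume that for some $\lambda > 0$,
\begin{equation}
\label{eq:A}
	\begin{cases}
		\pi_{n1}, \ldots, \pi_{nk} \ge \lambda & \text{if} \ {\rm Z} = {\rm S} , \\
		\pi_{n1}, \pi_{nk} \ge \lambda & \text{if} \ {\rm Z} = {\rm M}, {\rm L} .
	\end{cases}
\end{equation}
The letter $C$ stands for finite constants, possibly different at each occurrence, which depend only on $k$, $\lambda$ and the exponent ($\delta$, $\kappa$ or $\theta$) under consideration.

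\paragraph{A common estimating equation.}
For $p \in (0,1)$ let
\[
	w_r(p) := \frac{\beta_r(p)}{B_r(p)(1 - B_r(p))} ,
	\qquad
	\widetilde{w}_r(p) := p(1-p) \, w_r(p) .
\]
Suppressing ${\rm Z}$ and $n$ in the notation, we set
\[
	a_r \ := \ \begin{cases}
		1/\pi_{nr} & \text{if} \ {\rm Z} = {\rm S} , \\
		1 & \text{if} \ {\rm Z} = {\rm M} , \\
		\widetilde{w}_r & \text{if} \ {\rm Z} = {\rm L} .
	\end{cases}
\]

\begin{Lemma}
\label{lem:equation}
Each $a_r$ extends to a continuously differentiable function on $[0,1]$ with $1 \le a_r \le C$ and $|a_r'| \le C$. For every $t \in [0,1]$, the number $p = \BZ(t)$ satisfies
\begin{equation}
\label{eq:equation}
	\sum_{r=1}^k \pi_{nr} \, a_r(p) \bigl[ \Bnr(t) - B_r(p) \bigr] \ = \ 0 .
\end{equation}
\end{Lemma}

\paragraph{Solving for the error.}
The uniform empirical process of the $r$-th stratum is $\V_{nr} := \sqrt{N_{nr}} (\Bnr - B_r) \circ B_r^{-1}$. We abbreviate
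\[
	\Delta_{nr}(t) \ := \ \V_{nr}(B_r(t)) \ = \ \sqrt{N_{nr}} \bigl( \Bnr(t) - B_r(t) \bigr) .
\]
For $t,p \in [0,1]$ define
\[
	b_r(t,p) := \int_0^1 \beta_r(t + v(p-t)) \, dv ,
	\qquad
	\Gamma_{nr}(t,p) := \frac{\sqrt{\pi_{nr}} \, a_r(p)}
		{\sum_{s=1}^k \pi_{ns} \, a_s(p) \, b_s(t,p)} .
\]
The polynomial $b_r$ is the secant slope of $B_r$, that is,
\begin{equation}
\label{eq:secant}
	B_r(p) - B_r(t) = b_r(t,p) (p-t)
	\qquad\text{and}\qquad
	b_r(t,t) = \beta_r(t) .
\end{equation}

\begin{Lemma}
\label{lem:exact}
The functions $\Gamma_{nr} \ge 0$ and their first partial derivatives are bounded in modulus by $C$ on $[0,1]^2$. For every sample and every $t \in [0,1]$,
\begin{equation}
\label{eq:exact}
	\sqrt{n} \bigl( \BZ(t) - t \bigr)
	\ = \ \sum_{r=1}^k \Gamma_{nr} \bigl( t, \BZ(t) \bigr) \, \Delta_{nr}(t) .
\end{equation}
\end{Lemma}

\section{Asymptotic expansions}
\label{sec:asymptotics}

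As in D\"umbgen and Zamanzade (2020), let $k$ be fixed and $\pi_{nr} \to \pi_r$ for all $r$ as $n \to \infty$. For ${\rm Z} = {\rm S}$ all limits $\pi_r$ are assumed to be positive, for ${\rm Z} = {\rm M}, {\rm L}$ only $\pi_1$ and $\pi_k$. Then \eqref{eq:A} holds with a fixed $\lambda > 0$ for all large $n$.

\paragraph{Linear expansions.}
Replacing $\BZ(t)$ with $t$ on the right hand side of \eqref{eq:exact} gives the process
\[
	\V_n^{\rm Z}(t) := \sum_{r=1}^k \gamma_{nr}^{\rm Z}(t) \, \V_{nr}(B_r(t))
	\qquad\text{with}\qquad
	\gamma_{nr}^{\rm Z}(t) := \Gamma_{nr}(t,t) .
\]
By Lemma~\ref{lem:exact}, the functions $\gamma_{nr}^{\rm Z} : [0,1] \to [0,\infty)$ are continuous. Since $b_s(t,t) = \beta_s(t)$ and $\sum_s \beta_s \equiv k$, they are given on $(0,1)$ by
\[
	\gamma_{nr}^{\rm S} = \frac{1}{k \sqrt{\pi_{nr}}} ,
	\qquad
	\gamma_{nr}^{\rm M} = \frac{\sqrt{\pi_{nr}}}{\sum_s \pi_{ns} \beta_s} ,
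	\qquad
	\gamma_{nr}^{\rm L} = \frac{\sqrt{\pi_{nr}} \, w_r}{\sum_s \pi_{ns} w_s \beta_s} .
\]
Thus $\V_n^{\rm Z}$ is the approximating process of D\"umbgen and Zamanzade (2020). We write
\[
	\rho_n^{\rm Z}(t) := \sqrt{n} \bigl( \BZ(t) - t \bigr) - \V_n^{\rm Z}(t)
	\qquad\text{and}\qquad
	T_c := (0,c] \cup [1-c,1) .
\]

\begin{Theorem}[Linear expansion]
\label{thm:main}
Let ${\rm Z} \in \{{\rm S}, {\rm M}, {\rm L}\}$. Whenever \eqref{eq:A} holds,
\begin{equation}
\label{eq:pathwise}
	|\rho_n^{\rm Z}(t)| \ \le \ \frac{C}{\sqrt{n}} \sum_{r=1}^k \Delta_{nr}(t)^2
	\quad\text{for all} \ t \in [0,1] ,
\end{equation}
and for $0 < c \le 1/2$,
\begin{align}
\label{eq:rate}
	\Ex \sup_{t \in (0,1)} \frac{|\rho_n^{\rm Z}(t)|}{t^\delta (1-t)^\delta} \
	&\le \ \frac{C}{\sqrt{n}}
	&& \text{if} \ 0 \le \delta < 1 , \\
\label{eq:small}
	\Ex \sup_{t \in T_c} \frac{|\V_n^{\rm Z}(t)|}{t^\delta (1-t)^\delta} \
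	&\le \ C c^{1/2 - \delta}
	&& \text{if} \ 0 \le \delta < 1/2 .
\end{align}
In particular, for fixed $\delta \in [0,1/2)$, the supremum in \eqref{eq:rate} tends to zero in probability as $n \to \infty$, and so does the supremum in \eqref{eq:small} as $n \to \infty$ and $c \downarrow 0$.
\end{Theorem}

The last sentence is Theorem~2 of D\"umbgen and Zamanzade (2020). Because \eqref{eq:rate} covers all exponents below $1$, their Theorem~3 requires no further analysis of the estimators. We obtain it in the following quantitative form.

\begin{Theorem}[Expansion in the tails]
\label{thm:tails}
Let ${\rm Z} \in \{{\rm S}, {\rm M}, {\rm L}\}$, $\kappa \in [1/2,1)$ and $0 < c \le 1/2$. Under \eqref{eq:A}, each of the random variables
\begin{gather*}
	\sup_{t \in (0,c]} \, t^{-\kappa}
		\Bigl| \sqrt{n} \bigl( \BZ(t) - t \bigr)
			- \frac{\V_{n1}(B_1(t))}{k \sqrt{\pi_{n1}}} \Bigr| , \\
	\sup_{t \in [1-c,1)} (1-t)^{-\kappa}
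		\Bigl| \sqrt{n} \bigl( \BZ(t) - t \bigr)
			- \frac{\V_{nk}(B_k(t))}{k \sqrt{\pi_{nk}}} \Bigr|
\end{gather*}
has expectation at most $C (n^{-1/2} + c^{1-\kappa})$.
\end{Theorem}

\paragraph{The limiting process.}
Let $\gamma_r^{\rm Z}$ be defined like $\gamma_{nr}^{\rm Z}$, with $\pi_1,\ldots,\pi_k$ in place of $\pi_{n1},\ldots,\pi_{nk}$. We then recover Corollary~4 of the same paper.

\begin{Corollary}[Limit distribution]
\label{cor:CLT}
For ${\rm Z} \in \{{\rm S}, {\rm M}, {\rm L}\}$, both $\V_n^{\rm Z}$ and $\bigl( \sqrt{n} (\BZ(t) - t) \bigr)_{t \in [0,1]}$ converge in distribution in $\ell_\infty([0,1])$ to $\sum_{r=1}^k \gamma_r^{\rm Z} \cdot (\V_r \circ B_r)$, where $\V_1,\ldots,\V_k$ are independent standard Brownian bridges.
\end{Corollary}

\section*{Conclusions and future research}

The linear expansion comes from using the identity \eqref{eq:exact} twice: once to bound the estimation error, and once to bound the effect of replacing the estimator with its target in the coefficients. The resulting bound \eqref{eq:pathwise} is quadratic in the empirical processes at the same point $t$. This is why the weights $t^\delta(1-t)^\delta$ cause no extra work.

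Inequality \eqref{eq:pathwise} uses nothing about the distribution of the data. It may therefore help with dependent designs such as sampling without replacement, where only Proposition~\ref{prop:EP} would have to be replaced. We have not tracked how the constants depend on $k$, which would be necessary for group sizes growing with $n$.

\section*{Appendix}

We begin with the only probabilistic ingredient. It is a standard type of bound for weighted empirical processes, see Shorack and Wellner (1986), and we include the usual martingale proof. Doob's inequality states that $\Ex \sup_{u \le b} M(u)^2 \le 4 \, \Ex M(b)^2$ for a right-continuous, square-integrable martingale $M$.

\begin{Proposition}
\label{prop:EP}
For $1 \le r \le k$, $0 \le \theta < r$ and $0 < c \le 1$,
\[
	\Ex \sup_{t \in (0,c]} \frac{\Delta_{nr}(t)^2}{t^\theta} \le C c^{r-\theta}
	\qquad\text{and}\qquad
	\Ex \sup_{t \in [1-c,1)} \frac{\Delta_{n,k+1-r}(t)^2}{(1-t)^\theta} \le C c^{r-\theta} .
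\]
\end{Proposition}

\begin{proof}[\bf Proof]
We may assume that $N := N_{nr} \ge 1$. The values $B_r(X_i)$ in stratum $r$ are independent uniform variables $U_1,\ldots,U_N$, and
\[
	\frac{\V_{nr}(u)}{1-u}
	\ = \ \frac{1}{\sqrt{N}} \sum_{i=1}^N \Bigl( 1 - \frac{1_{[U_i > u]}}{1-u} \Bigr) ,
	\quad 0 \le u < 1 ,
\]
is a martingale with second moment $u/(1-u)$. By Doob's inequality, $\Ex \sup_{u \le b} \V_{nr}(u)^2 \le 8b$ for $b \le 1/2$. By symmetry, $\Ex \sup_{u \le 1} \V_{nr}(u)^2 \le 8$, so the bound $16 b$ is valid for all $b \in [0,1]$. A union bound gives $B_r(t) \le \binom{k}{r} t^r$. Summing over the intervals $(c_j/2, c_j]$ with $c_j := 2^{-j} c$, we obtain
\[
	\Ex \sup_{t \in (0,c]} \frac{\Delta_{nr}(t)^2}{t^\theta}
	\ \le \ \sum_{j=0}^\infty \frac{16 \binom{k}{r} c_j^r}{(c_j/2)^\theta}
	\ \le \ C c^{r-\theta} .
\]
The second claim is the first one for the data $(1 - X_i, k+1-R_i)$, which follow the same model.
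\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:equation}]
For ${\rm Z} = {\rm S}, {\rm M}$, the $a_r$ are constants in $[1,1/\lambda]$. Equation \eqref{eq:equation} is then the definition of the estimator, where for ${\rm Z} = {\rm S}$ we use $\sum_r B_r(p) = kp$.

Now let ${\rm Z} = {\rm L}$. For $0 < p < 1$ and $Y \sim \mathrm{Bin}(k,p)$ we have $B_r(p) = \Pr(Y \ge r)$. Termwise differentiation gives $p(1-p) \beta_r(p) = \Ex \bigl[ (Y - kp) 1_{[Y \ge r]} \bigr]$, whence
\begin{equation}
\label{eq:w}
	\widetilde{w}_r(p)
	\ = \ \frac{\mathrm{Cov}(Y, 1_{[Y \ge r]})}{\mathrm{Var}(1_{[Y \ge r]})}
	\ = \ \Ex(Y \,|\, Y \ge r) - \Ex(Y \,|\, Y < r)
	\ \in \ [1,k] .
\end{equation}
(The covariance formula and the lower bound are known in reliability theory, see Moore and Shannon (1956) and Grimmett (1999, Section~2.5).) Thus $\widetilde{w}_r$ is a rational function which is bounded on $(0,1)$. Hence it has no pole in $[0,1]$, and the first assertion follows.

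Let $p = \widehat{B}_n^{\rm L}(t)$. If $0 < p < 1$, then
\[
	0 \ = \ \frac{\partial L_n(t,p)}{\partial p}
	\ = \ \sum_{r=1}^k N_{nr} w_r(p) \bigl[ \Bnr(t) - B_r(p) \bigr] ,
\]
and multiplication by $p(1-p)/n$ yields \eqref{eq:equation}. If $p \in \{0,1\}$, then $L_n(t,p) \ge L_n(t,1/2) > -\infty$ forces $\Bnr(t) = p = B_r(p)$ for each nonempty stratum, so all terms in \eqref{eq:equation} vanish.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:exact}]
By \eqref{eq:A}, for all $u \in [0,1]$,
\[
	\sum_{s=1}^k \pi_{ns} \beta_s(u)
	\ \ge \ \lambda \max\{\beta_1(u), \beta_k(u)\}
	\ = \ \lambda k \max\{1-u, u\}^{k-1}
	\ \ge \ \lambda k 2^{1-k} .
\]
We average over $u$ between $t$ and $p$ and use $a_s \ge 1$. This shows that the denominator of $\Gamma_{nr}$ is at least $\lambda k 2^{1-k}$ on $[0,1]^2$. By Lemma~\ref{lem:equation}, numerator and denominator are bounded by $C$ together with their first derivatives. The quotient rule gives the first assertion.

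For $p = \BZ(t)$, equations \eqref{eq:equation} and \eqref{eq:secant} give
\[
	(p - t) \sum_{s=1}^k \pi_{ns} \, a_s(p) \, b_s(t,p)
	\ = \ \sum_{r=1}^k \pi_{nr} \, a_r(p) \bigl[ \Bnr(t) - B_r(t) \bigr] .
\]
This is \eqref{eq:exact}, because $\sqrt{n} \, \pi_{nr} (\Bnr - B_r) = \sqrt{\pi_{nr}} \, \Delta_{nr}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $p = \BZ(t)$. By Lemma~\ref{lem:exact}, $|p - t| \le C n^{-1/2} \sum_r |\Delta_{nr}(t)|$. A second application of that lemma and the Cauchy--Schwarz inequality yield
\begin{align*}
	|\rho_n^{\rm Z}(t)| \
	&= \ \Bigl| \sum_{r=1}^k \bigl[ \Gamma_{nr}(t,p) - \Gamma_{nr}(t,t) \bigr] \Delta_{nr}(t) \Bigr| \\
	&\le \ C |p - t| \sum_{r=1}^k |\Delta_{nr}(t)|
	\ \le \ \frac{C}{\sqrt{n}} \sum_{r=1}^k \Delta_{nr}(t)^2 ,
\end{align*}
which is \eqref{eq:pathwise}. By Proposition~\ref{prop:EP}, for $0 \le \theta < 1$ and $0 < c \le 1/2$,
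\[
	\Ex \sup_{t \in T_c} \frac{\sum_r \Delta_{nr}(t)^2}{t^\theta (1-t)^\theta}
	\ \le \ C c^{1-\theta} .
\]
With $\theta = \delta$ and $c = 1/2$, this and \eqref{eq:pathwise} give \eqref{eq:rate}. With $\theta = 2\delta$, it gives \eqref{eq:small} by Jensen's inequality, because $\V_n^{\rm Z}(t)^2 \le C \sum_r \Delta_{nr}(t)^2$. Convergence in probability follows from Markov's inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:tails}]
By \eqref{eq:rate} with $\delta = \kappa$, we may replace $\sqrt{n} (\BZ(t) - t)$ with $\V_n^{\rm Z}(t)$ at a cost of $C n^{-1/2}$. Since $\beta_1(0) = k$ and $\beta_s(0) = 0$ for $s \ge 2$, we have $\gamma_{n1}^{\rm Z}(0) = 1/(k \sqrt{\pi_{n1}})$. So Lemma~\ref{lem:exact} implies that for $0 < t \le c$,
\[
	t^{-2\kappa} \Bigl| \V_n^{\rm Z}(t) - \frac{\Delta_{n1}(t)}{k \sqrt{\pi_{n1}}} \Bigr|^2
	\ \le \ C c^{2 - 2\kappa} \Delta_{n1}(t)^2
		+ C \sum_{r=2}^k \frac{\Delta_{nr}(t)^2}{t^{2\kappa}} .
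\]
We apply Proposition~\ref{prop:EP} with $\theta = 0$ for $r = 1$ and with $\theta = 2\kappa$ for $r \ge 2$. It shows that the supremum of the right hand side has expectation at most $C c^{2-2\kappa}$, and Jensen's inequality settles the left tail. For the right tail, exchange $t$ with $1-t$ and $r$ with $k+1-r$, and note that $\gamma_{nk}^{\rm Z}(1) = 1/(k \sqrt{\pi_{nk}})$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:CLT}]
This step is the same as in D\"umbgen and Zamanzade (2020). By Proposition~\ref{prop:EP}, $\|\Delta_{nr}\|_\infty = O_p(1)$, so by \eqref{eq:pathwise} it suffices to consider $\V_n^{\rm Z}$. The numerator and denominator of $\Gamma_{nr}(t,t)$ converge uniformly in $t$, and the denominator is bounded away from zero. Hence $\gamma_{nr}^{\rm Z} \to \gamma_r^{\rm Z}$ uniformly, where $\gamma_r^{\rm Z} \equiv 0$ if $\pi_r = 0$. Consequently, uniformly on $[0,1]$,
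\[
	\V_n^{\rm Z} \ = \ \sum_{r \,:\, \pi_r > 0} \gamma_r^{\rm Z} \cdot (\V_{nr} \circ B_r) + o_p(1) .
\]
The $\V_{nr}$ in this sum are independent uniform empirical processes with sample sizes tending to infinity. By Donsker's theorem they converge jointly in distribution in $\ell_\infty([0,1])$ to independent standard Brownian bridges. The continuous mapping theorem completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZA} Akbari Ghamsari, Z., Zamanzade, E.\ and Asadi, M.\ (2021). Statistical inference from partially nominated sets: an application to estimating the prevalence of osteoporosis. arXiv:2105.14590.

\bibitem{Chen} Chen, Z.\ (2001). Non-parametric inferences based on general unbalanced ranked-set samples. \textsl{J.\ Nonparametr.\ Stat.} \textbf{13}, 291--310.

\bibitem{Cramer} Cram\'er, H.\ (1946). \textsl{Mathematical Methods of Statistics}. Princeton University Press.

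\bibitem{DZ} D\"umbgen, L.\ and Zamanzade, E.\ (2020). Inference on a distribution function from ranked set samples. \textsl{Ann.\ Inst.\ Statist.\ Math.} \textbf{72}, 157--185. Theorem numbers refer to arXiv:1304.6950, version of July 2018.

\bibitem{GT} Ghosh, K.\ and Tiwari, R.C.\ (2008). Estimating the distribution function using $k$-tuple ranked set samples. \textsl{J.\ Statist.\ Plann.\ Inference} \textbf{138}, 929--949.

\bibitem{Grimmett} Grimmett, G.\ (1999). \textsl{Percolation}, 2nd edition. Springer.

\bibitem{Huang} Huang, J.\ (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. \textsl{Ann.\ Statist.} \textbf{25}, 1036--1049.

\bibitem{KS} Kvam, P.H.\ and Samaniego, F.J.\ (1994). Nonparametric maximum likelihood estimation based on ranked set samples. \textsl{J.\ Amer.\ Statist.\ Assoc.} \textbf{89}, 526--537.

\bibitem{MSW} MacEachern, S.N., Stasny, E.A.\ and Wolfe, D.A.\ (2004). Judgement post-stratification with imprecise rankings. \textsl{Biometrics} \textbf{60}, 207--215.

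\bibitem{McIntyre} McIntyre, G.A.\ (1952). A method for unbiased selective sampling, using ranked sets. \textsl{Aust.\ J.\ Agric.\ Res.} \textbf{3}, 385--390.

\bibitem{MS} Moore, E.F.\ and Shannon, C.E.\ (1956). Reliable circuits using less reliable relays. \textsl{J.\ Franklin Inst.} \textbf{262}, 191--208 and 281--297.

\bibitem{SW} Shorack, G.R.\ and Wellner, J.A.\ (1986). \textsl{Empirical Processes with Applications to Statistics}. Wiley.

\bibitem{SS} Stokes, S.L.\ and Sager, T.W.\ (1988). Characterization of a ranked-set sample with application to estimating distribution functions. \textsl{J.\ Amer.\ Statist.\ Assoc.} \textbf{83}, 374--381.

\end{thebibliography}

\end{document}
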